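\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bG}{\bm{G}}

\title{Vertical Federated Learning with $\sqrt N$ Representations per Step\\ via Sampled Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning (VFL), an exact gradient step requires each client to transmit a representation of all $N$ samples. The error feedback method \texttt{EF-VFL} compresses these representations and keeps a $\cO(1/T)$ rate on smooth nonconvex problems. However, its stepsize shrinks in proportion to the compression, so its guarantee still costs order $N/\varepsilon^2$ communication to reach an $\varepsilon$-stationary point. We propose sampled error feedback VFL (\texttt{SEF-VFL}), which lowers this cost to $\tO(N+\sqrt N/\varepsilon^2)$ under the same assumptions on the objective. It uses the stepsize of uncompressed gradient descent, keeps the labels at the server, and does not need the individual sample losses to be smooth in the parameters. For a fixed number of clients, we prove a lower bound in bits that holds for all randomized protocols and matches up to logarithmic factors. We also show that deterministic protocols cannot avoid the order $N/\varepsilon^2$. Under the Polyak-\L{}ojasiewicz inequality, our method converges linearly with the same saving.
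\end{abstract}

\section{Introduction}

Federated learning (FL) lets several clients fit a common model while their data stay in place. In \emph{horizontal} FL the clients own different samples. In \emph{vertical} FL (VFL), the subject of this paper, each of $K$ clients owns some of the features of the same $N$ samples. Training a split neural network on such data amounts to solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\; f(x):=\frac1N\sum_{n=1}^N\phi_n\big(x_0,h_{1n}(x_1),\dots,h_{Kn}(x_K)\big).
\end{equation}
Client $k$ holds the block $x_k$ and computes the \emph{representation} $h_{kn}(x_k)$ of sample $n$. The server holds $x_0$ and the losses $\phi_n$, which include the labels.

Moving representations and their derivatives is often the dominant cost of training. \citet{castiglia} compress them directly, which requires the compression error to vanish over time. \citet{valdeira} remove this requirement with \texttt{EF-VFL}. In its most favorable case (full batches and an exact first message), their Theorem~1 states that
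\begin{equation}\label{eq:prior}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2\le\frac{2\Delta}{\eta T}
\quad\text{for}\quad
\frac1\eta\ge L+\sqrt K\,LH^2\Big(\frac{1+\sqrt{1-\alpha}}{\alpha}-1\Big).
\end{equation}
Here $\Delta$ is the initial gap, $L$ and $H$ are regularity constants, and $\alpha$ is the contraction parameter of the compressor. A sparsifier that keeps a fraction $\alpha$ of the entries makes a round cheaper by the factor $\alpha$, but \eqref{eq:prior} then asks for $1/\alpha$ times as many rounds. The certified total remains of order $N/\varepsilon^2$, as without compression. We therefore ask:
\begin{center}
\emph{Under the assumptions behind \eqref{eq:prior}, can the total communication be reduced by a power of $N$,\\ and what is the best possible power?}
\end{center}

\subsection{Our contributions}
We show that the saving is $\sqrt N$, up to logarithmic factors.
\begin{itemize}
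\item We propose \texttt{SEF-VFL}, which attains the bound $4\Delta/(\eta T)$ for every stepsize allowed to uncompressed gradient descent. After initialization, it transmits the representations of $\tO(\sqrt N)$ samples per step on average (Theorem~\ref{thm:main}). A restarted version converges linearly under the Polyak-\L{}ojasiewicz (PL) inequality (Theorem~\ref{thm:pl}).
\item The method reuses each random sample over many steps, although those steps depend on the sample. We control this dependence with a cascade of error feedback loops, at a polylogarithmic cost (Lemma~\ref{lem:reader}).
\item For every fixed $K\ge2$, we prove a matching lower bound for arbitrary randomized protocols, even with public labels and unlimited local computation. For deterministic protocols the lower bound is linear in $N$ (Theorem~\ref{thm:lower}). Thus, no sharper analysis of finite-precision, full-batch \texttt{EF-VFL} with top-$k$ compression can give our bound.
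\end{itemize}

\subsection{Related work}

\paragraph{Communication-efficient FL.}
We encode rows by iterating the EF21 recursion \citep{ef21} on a fixed vector, as in \citet{huang}. For nonconvex finite sums, variance reduction yields the factors $N^{2/3}$ \citep{reddi} and $\sqrt N$ \citep{fang,page}, and \citet{marina} carry this idea to compressed horizontal FL. These results need the summands to be smooth, at least in mean square. Our assumptions do not imply this: with a linear loss, two samples with representations $g(x_1)$ and $-g(x_1)$ cancel in $f$, however irregular $\nabla g$ is.

\paragraph{Vertical FL.}
The closest work is \citet{valdeira}, and we know of no published improvement of the order $N/\varepsilon^2$ under its assumptions on the objective. \citet{aqsgd} and \citet{clapping} analyze error feedback on activations in pipeline training. With bounded gradient variance they obtain $\cO(1/\sqrt T)$ rates, that is, costs of order $\varepsilon^{-4}$. \citet{stanko} and \citet{saddle} combine variance reduction with compression in VFL, with guarantees for convex losses of linear models. \citet{chen} prove round lower bounds for convex feature-partitioned problems.

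\paragraph{Sketching and adaptivity.}
Our sketch uses length-squared sampling \citep{fkv}, which \citet{chw} combine with clipping to estimate inner products. Sketching dyadic differences follows continual counting \citep{continual} and difference estimators \citep{wz}. Differential privacy makes a sketch robust to $Q$ adaptive queries at a $\tO(\sqrt Q)$ overhead \citep{hassidim,beimel}, which is too large for our purpose. See \citet{gribelyuk} for recent work on general statistical queries. Updating only after a detected error, and counting the possible update histories, are known ideas \citep{pmw,ladder}. We apply them to a chain of independent sketches, with the update of regret matching$^+$ \citep{tammelin}.

\paragraph{Lower bounds.}
Revealing a hard function one secret at a time follows \citet{carmon} and \citet{arjevani}. Low-dimensional query bounds are studied by \citet{hz} and in \citet{fixeddim}. We need a function that can be stored in weakly biased bits, and we construct one that reuses registers in the spirit of pebbling \citep{bennett}. We then pass from queries to communication, as \citet{bdn} do for local search, using the lifting theorem of \citet{lifting}.

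\section{Preliminaries}

\begin{definition}[Contractive compressor]
A possibly random map $\mathcal C$ is contractive with parameter $\alpha\in(0,1]$ if $\E\|\mathcal C(y)-y\|^2\le(1-\alpha)\|y\|^2$ for all $y$. Different calls use independent randomness.
\end{definition}
We apply $\mathcal C$ to the representation of one sample at a time.

\subsection{Error feedback}
To encode $y$ to accuracy $\beta$, start from $s=0$ and repeat $s\leftarrow s+\mathcal C(y-s)$. After $\lceil\alpha^{-1}\log(2+2\|y\|^2/\beta^2)\rceil$ repetitions, Markov's inequality gives $\|s-y\|\le\beta$ with probability at least $1/2$. The sender retries locally until this holds. We call the result $\mathrm{EF}_\beta(y)$; a receiver recovers it from the compressed vectors of the successful attempt. When counting bits, we instead let $\mathrm{EF}_\beta(y)$ be $y$ rounded to a grid. The convergence analysis uses only $\|\mathrm{EF}_\beta(y)-y\|\le\beta$.

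\subsection{Problem setup}
We follow the notation of \citet{valdeira} and treat the server as machine $0$, with $h_{0n}(x_0)=x_0$. The matrix $\bH_k(x_k)\in\R^{N\times E_k}$ has rows $h_{kn}(x_k)$. Placing these matrices side by side gives $\bH(x)\in\R^{N\times E}$, and $f=\Phi\circ\bH$ with $\Phi(\bG)=\frac1N\sum_n\phi_n(\bG_n)$. We assume that a bound $\Delta\ge f(x^0)-f^\star$ is known, where $f^\star=\min f$ and $\Delta>0$. The next two assumptions are Assumptions 1 and 2 of that paper.

\begin{assumption}[Smoothness]\label{a1}
The gradients of $f$ and $\Phi$ are Lipschitz with constants $L_f$ and $L_\Phi$.
\end{assumption}

\begin{assumption}[Bounded derivative]\label{a2}
For all $k$ and $x_k$, the tensor $\nabla\bH_k(x_k)$ has Euclidean norm at most $H$, that is, $\sum_i\|\partial_i\bH_k(x_k)\|^2\le H^2$.
\end{assumption}

Our proofs use that this is the Euclidean (Frobenius) norm; an operator norm bound would not suffice for them. In \eqref{eq:prior}, $L=\max\{L_f,L_\Phi\}$. We write
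\[
\Lambda:=L_\Phi H^2\le LH^2,\qquad K_1:=K+1.
\]
The constant $\Lambda$ hides no growth in $N$. If each $\phi_n$ is $1$-smooth and each $\nabla h_{kn}$ has norm at most $1$, we may take $L_\Phi=1/N$ and $H^2=N$, so $\Lambda=1$.

Assumption~\ref{a2} makes $\bH$ an $H$-Lipschitz map. Since $\Phi$ is a sum over rows, Assumption~\ref{a1} holds row by row:
\begin{equation}\label{eq:row}
\|[\nabla\Phi(\bG)-\nabla\Phi(\bG')]_n\|\le L_\Phi\|\bG_n-\bG'_n\|.
\end{equation}
The notation $\tO$ hides polylogarithmic factors in the problem parameters, including $d$, $\|\bH(x^0)\|$ and $\|\nabla\Phi(\bH(x^0))\|$.

\section{Proposed method}

Coordinate $i$ of $\nabla_kf(x)$ equals $\langle\partial_i\bH_k(x_k),\nabla_k\Phi(\bH(x))\rangle$. Machine $k$ knows the first factor, which may change abruptly between steps. The second factor changes slowly, so we sketch its increments.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. Let $\mathcal A(t)$ consist of the nonzero terms of $t,t^-,(t^-)^-,\dots$, with $\mathcal A(0)=\emptyset$. For $t<T$ we have $|\mathcal A(t)|\le q:=\lceil\log_2(T+1)\rceil$.

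\paragraph{Forward pass.}
At step $t$, machine $k$ computes the surrogates $\bG^t_{kn}=\mathrm{EF}_\beta(h_{kn}(x_k^t))$ for all $n$. At $t=0$ the server requests all rows. For $t\ge1$, machine $k$ puts an independent Poisson number of \emph{marks} on each row $n$, with mean
\[
(J+1)\lambda L_\Phi^2\|\bG^t_{kn}-\bG^{t^-}_{kn}\|^2,
\]
and reports the nonzero numbers. The parameters $J$ and $\lambda$ are set below. The server \emph{requests} each row $n$ that has a mark, and every client replies with $\bG^t_{kn}$ and $\bG^{t^-}_{kn}$.

\paragraph{Backward pass.}
Let $\mathrm{rd}$ round each entry toward zero to a multiple of $L_\Phi\beta/\sqrt E$, and define
\[
\theta^0=\mathrm{rd}\big(\nabla\Phi(\bG^0)\big),\qquad
\theta^t=\mathrm{rd}\big(\nabla\Phi(\bG^t)-\nabla\Phi(\bG^{t^-})\big).
\]
Machine $k$ receives its block $\theta_k^0$ in full. For $t\ge1$, the server can evaluate $\theta^t$ on the requested rows. It independently assigns each mark on row $n$ to a pair $(j,i)\in\{0,\dots,J\}\times[E]$ with probability
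\[
\frac{(\theta^t_{ni})^2}{(J+1)L_\Phi^2\|\bG^t_n-\bG^{t^-}_n\|^2},
\]
and otherwise discards it. By \eqref{eq:row}, these probabilities sum to at most one. The server sends each entry that received a mark, with its $J+1$ counts, to the machine that owns it. By Poisson superposition and thinning, the machines obtain \emph{independent} sketches of their blocks $\theta^t_k$, in the following sense.

\begin{definition}[Sketch]
A sketch of a vector $\theta$ consists of independent counts $c_{j,i}\sim\mathrm{Poisson}(\lambda\theta_i^2)$, for $0\le j\le J$, and the values $\theta_i$ of the entries that have a nonzero count. We set $Y_{j,i}=c_{j,i}/(\lambda\theta_i)$, with $Y_{j,i}=0$ if $c_{j,i}=0$.
\end{definition}

Machine $k$ passes its sketch to a new \emph{reader} $\mathrm{Read}_{k,t}$, a local procedure that estimates inner products with $\theta^t_k$. With $w_i=\partial_i\bH_k(x_k^t)$, it computes
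\begin{equation}\label{eq:g}
g^t_{k,i}=\langle w_i,\theta^0_k\rangle+\|w_i\|\sum_{s\in\mathcal A(t)}\mathrm{Read}_{k,s}\big(w_i/\|w_i\|\big),
\end{equation}
where $g^t_{k,i}=0$ if $w_i=0$. Algorithm~\ref{alg:main} collects these steps. The clients never need $\phi_n$ or $x_0$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{initial point $x^0$, stepsize $\eta$, horizon $T$, gap bound $\Delta$.}
\For{$t=0,\dots,T-1$}{
Each machine computes $\bG_k^t$ and, if $t\ge1$, reports its marks.\;
The server requests the marked rows (all rows if $t=0$).\;
The server sends machine $k$ a sketch of $\theta^t_k$ (all of $\theta_k^0$ if $t=0$).\;
Each machine computes \eqref{eq:g} and lets $x_k^{t+1}$ be the projection of $x_k^t-\eta g_k^t$ onto the ball of radius $P$ around $x_k^0$.\;
}
\caption{\texttt{SEF-VFL}}\label{alg:main}
\end{algorithm}

\subsection{Reading a sketch many times}\label{sec:reader}

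For a fixed $w$, the number $\langle Y_0,w\rangle$ is a good estimate of $\langle\theta,w\rangle$. However, later iterates depend on $Y_0$, and nothing prevents their derivatives from aligning with $Y_0-\theta$. We therefore correct $Y_0$ with feedback from $Y_1$, correct $Y_1$ with feedback from $Y_2$, and so on. Each level reveals much less about its sample than the level below it.

Given a norm bound $R$, a tolerance $\tau$, a query budget $Q$ and a failure probability $\delta\in(0,1)$, let $J\ge2$ be the least integer with $2^J\ge1152J(2J+1)^2R^2/(\delta\tau^2)$. Set
\begin{equation}\label{eq:readerpar}
\gamma=\frac{\tau}{2J+1},\qquad M=\frac{48}\gamma,\qquad \mathcal L=\log\frac{12QJ^2}{\delta},\qquad\lambda=\frac{16M\mathcal L}{\gamma}.
\end{equation}
Each level $j\in[J]$ stores two nonnegative vectors $u_j^+$ and $u_j^-$, which start at zero and persist between queries. Put $r_j=u_j^++u_j^-$, $v_j=u_j^+-u_j^-$ and $r_0=r_{J+1}=0$. Define
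\begin{align}
a_j(w)&=\sum_iY_{j,i}\,w_i\,\mathbf 1\big\{\max(|w_i|,r_{j,i},r_{j+1,i})\le M|\theta_i|\big\},&&0\le j\le J,\label{eq:a}\\
e_j(w)&=a_j(w)-a_{j-1}(w)-\gamma\langle v_j,w\rangle,&&1\le j\le J.\notag
\end{align}
Both quantities can be computed from the sketch. The reader is Algorithm~\ref{alg:reader}.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a query $w$ with $\|w\|\le1$.}
\While{$|e_j(w)|>2\gamma$ for some $j\in[J]$}{
Take the smallest such $j$ and set $z=\mathrm{sign}(e_j(w))\,w$.\;
Correct level $j$: set $u_j^+\leftarrow(u_j^++z)_+$ and $u_j^-\leftarrow(u_j^--z)_+$, entrywise.\;
}
\Return $a_0(w)+\gamma\sum_{j=1}^J\langle v_j,w\rangle$.\;
\caption{$\mathrm{Read}$}\label{alg:reader}
\end{algorithm}

\paragraph{Parameters.}
Let $\omega=\sqrt{\Delta/(\eta T)}$ and $\delta_0=1/(25K_1T^2)$. Algorithm~\ref{alg:main} uses
\begin{gather*}
P=3\eta T\omega,\qquad
\beta=\frac{\omega}{\sqrt{K_1N}}\min\Big\{\eta H,\frac1{2(q+2)L_\Phi H}\Big\},\\
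R=3\sqrt{K_1}L_\Phi HP,\qquad\tau=\frac{\omega}{2q\sqrt{K_1}H},\qquad Q=dT,\qquad\delta=\frac{\delta_0}{K_1T}.
\end{gather*}
Any smaller $\delta_0$ may be used, at a cost polylogarithmic in $1/\delta_0$.

\section{Convergence guarantees}

The upper bounds rest on two lemmas.

\begin{lemma}[Adaptive reading]\label{lem:reader}
Fix $\theta$ with $\|\theta\|\le R$. Suppose that Algorithm~\ref{alg:reader} receives at most $Q$ queries, each a function of $\theta$, the earlier answers, and a random seed independent of the sketch. Then every call terminates. With probability at least $1-\delta$, every query $w$ is answered within $\tau$ of $\langle\theta,w\rangle$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reader}.\end{proof}

\begin{lemma}[Gradient error]\label{lem:offset}
Under Assumptions~\ref{a1} and \ref{a2}, with probability at least $1-\delta_0$, we have $\|g^t-\nabla f(x^t)\|\le\omega$ for all $t<T$.
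\end{lemma}
\begin{proof}See Appendix~\ref{app:offset}.\end{proof}

\subsection{Nonconvex setting}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and \ref{a2} hold and let $\mathcal C$ be contractive. For all $T\ge1$ and $0<\eta\le1/L_f$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2\le\frac{4\Delta}{\eta T}.
\end{equation}
For an absolute constant $C$, its total number $\mathcal R$ of row requests satisfies
\begin{equation}\label{eq:requests}
\E\mathcal R\le N+T\min\Big\{N,\;C\eta\Lambda\sqrt{KN}\,\log^4\big(2KdT(1+\eta\Lambda)\big)\Big\}.
\end{equation}
A request costs each client $\tO(1/\alpha)$ compressed rows. If rows are encoded by rounding, the whole run can be carried out with $\tO(E\cdot\E\mathcal R)$ expected bits, counting both directions.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

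Take $\eta=1/L_f$ and $T=\lceil4L_f\Delta/\varepsilon^2\rceil$. A uniformly chosen iterate then has $\E\|\nabla f\|^2\le\varepsilon^2$, at an expected cost of
\begin{equation}\label{eq:bits}
\tO\Big(NE+E\min\big\{NL_f,\sqrt{KN}\,\Lambda\big\}\frac{\Delta}{\varepsilon^2}\Big)\quad\text{bits.}
\end{equation}

We can also compare with \eqref{eq:prior} at equal uplink bandwidth. With a row-wise compressor, \texttt{EF-VFL} sends $N$ compressed rows per client and round. Impose this limit on our method by spreading long replies over several rounds. For $\alpha\le1/2$, the expected number of rounds improves
\[
\text{from}\quad\cO\Big(\Big(L+\frac{\sqrt K\,LH^2}{\alpha}\Big)\frac\Delta{\varepsilon^2}\Big)
\quad\text{to}\quad
\tO\Big(\frac1\alpha+\Big(L_f+\frac{\sqrt K\,L_\Phi H^2}{\alpha\sqrt N}\Big)\frac\Delta{\varepsilon^2}\Big).
\]
The price of compression is divided by $\sqrt N$. The term $1/\alpha$ pays for the first message, which \eqref{eq:prior} takes as given.

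\subsection{Under the PL inequality}

\begin{assumption}[PL inequality]\label{a3}
For some $\mu\in(0,L_f]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{a1} to \ref{a3} hold and let $\delta_1\in(0,1)$. Run Algorithm~\ref{alg:main} $S$ times, with $\eta=1/L_f$, $T=\lceil2L_f/\mu\rceil$ and $\delta_0=\delta_1/(25K_1T^2S)$. Start each run at the last iterate of the previous one and halve the gap bound. With probability at least $1-\delta_1$, the final point satisfies $f(x)-f^\star\le2^{-S}\Delta$. The expected number of requests is $\tO\big(S(N+\sqrt{KN}\,\Lambda/\mu)\big)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pl}.\end{proof}

\subsection{Lower bounds}

A \emph{protocol} may exchange arbitrary bits in any number of rounds. Client $k$ knows the entire map $\bH_k$, every party knows $\Phi$, and computation is free. At the end, each machine outputs its block of $x$. Randomized protocols may use shared coins.

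\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $K\ge2$, $E_1=E_2=\bar E$, and $L_f,L_\Phi,H,\Delta,\varepsilon>0$. Define
\[
Z=\frac{\Delta}{\varepsilon^2}\times
\begin{cases}
\min\{L_f,\Lambda/\sqrt N\}&\text{for randomized protocols,}\\
\min\{L_f,\Lambda\}&\text{for deterministic protocols.}
\end{cases}
\]
Let $\kappa=2+\log_2(2+NZ)$ and suppose that $\min\{N,\bar E,Z\}\ge\kappa^C$. Consider a protocol that outputs $x$ with $\|\nabla f(x)\|\le\varepsilon$, with probability at least $2/3$, on every instance that satisfies Assumptions~\ref{a1} and \ref{a2} and has $f(0)-f^\star\le\Delta$ and $d\le\kappa^C$. Then it communicates at least $N\bar EZ/\kappa^C$ bits in the worst case.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

By Markov's inequality, \eqref{eq:bits} also gives a protocol with success probability $2/3$ and a worst-case cost of the same order. Hence, for fixed $K\ge2$ and $E=\cO(\bar E)$, the randomized communication complexity in the range of Theorem~\ref{thm:lower} is
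\[
\widetilde\Theta\big(E\min\{NL_f,\sqrt N\,L_\Phi H^2\}\,\Delta/\varepsilon^2\big).
\]
Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Cost of reaching an $\varepsilon$-stationary point, in units of $\Delta/\varepsilon^2$. Logarithms and the first message are omitted. The lower bounds are for fixed $K\ge2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
&Iterations&Total communication\\
\midrule
Uncompressed gradient descent&$L_f$&$NEL_f$\\
\texttt{EF-VFL}, top-$k$ with $\alpha\le1/2$&$L+\sqrt KLH^2/\alpha$&$NE(\alpha L+\sqrt KLH^2)$\\
\texttt{SEF-VFL} (Theorem~\ref{thm:main})&$L_f$&$E\min\{NL_f,\sqrt{KN}\Lambda\}$\\
\midrule
Randomized lower bound&&$E\min\{NL_f,\sqrt N\Lambda\}$\\
Deterministic lower bound&&$NE\min\{L_f,\Lambda\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
Under the assumptions on the objective used for \texttt{EF-VFL}, about $\sqrt N$ representations per gradient step are sufficient and necessary, and randomization is essential for this saving. The gain is in communication only. Our clients differentiate their models on all local samples and store dense reader states, whereas \texttt{EF-VFL} also allows mini-batch gradients. Our constants are large, and we have not tested the method experimentally. Reducing the local work and finding the sharp dependence on $K$ remain open.

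\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Descent.}
For $\eta\le1/L_f$, smoothness and the polarization identity give
\begin{equation}\label{eq:descent}
f(x-\eta g)\le f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|g-\nabla f(x)\|^2.
\end{equation}

\paragraph{Concentration.}
Fix vectors $\chi_j$ with $|\chi_{j,i}|\le4M|\theta_i|$, and let $t=\lambda/(4M)$. When $\theta_i\ne0$, the number $y=t\chi_{j,i}/(\lambda\theta_i)$ lies in $[-1,1]$, so
\[
\E e^{t(Y_{j,i}-\theta_i)\chi_{j,i}}=e^{\lambda\theta_i^2(e^y-1-y)}\le e^{t^2\chi_{j,i}^2/\lambda}.
\]
By independence, Markov's inequality and \eqref{eq:readerpar}, for every $n\ge1$,
\begin{equation}\label{eq:tail}
\Pr\Big[\sum_j\langle Y_j-\theta,\chi_j\rangle>\frac1{4M}\sum_j\|\chi_j\|^2+\frac{\gamma n}4\Big]\le e^{-n\mathcal L}.
\end{equation}

\paragraph{Lifting.}
Let $\mathcal S$ be a search problem on $\{\pm1\}^n$. In its lifted version, two parties hold $(u_i)_{i\le n}$ and $(v_i)_{i\le n}$, with $u_i,v_i\in\{0,1\}^b$, and must solve $\mathcal S$ on $((-1)^{u_i\cdot v_i})_{i\le n}$. The inner product gadget has discrepancy at most $2^{-b/2}$. Theorem~1.2 of \citet{lifting} therefore gives an absolute constant $c$ such that the following holds whenever $b\ge c\log n$.
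\begin{itemize}
\item The deterministic communication complexity is $\Omega(b\,\mathsf D)$, where $\mathsf D$ is the deterministic query complexity of $\mathcal S$.
\item The public-coin communication complexity with error $1/3$ is $\Omega(b(\mathsf R-\cO(1)))$, where $\mathsf R$ is the randomized query complexity of $\mathcal S$ with error $1/3+2^{-b/16}$.
\end{itemize}

\section{Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:reader}}\label{app:reader}

\paragraph{A pathwise inequality.}
Consider any moment of the run. Let $z_1,\dots,z_{n_j}$ be the corrections made so far at level $j$, and let $s_0=0,s_1,\dots,s_{n_j}$ be their partial sums. By induction, entrywise,
\[
u_j^+=s_{n_j}-\min_ls_l,\qquad u_j^-=\max_ls_l-s_{n_j}.
\]
Thus $r_j$ is the range of the partial sums. It never decreases, and it dominates every $|s_l-s_{l'}|$.

A correction $z$ increases $\|u_j^+\|^2+\|u_j^-\|^2$ by at most $2\langle v_j,z\rangle+2$, and this sum of squares is at least $\|r_j\|^2/2$. Hence $\sum_l\langle v_j,z_l\rangle\ge\|r_j\|^2/4-n_j$, where each summand uses the state just before its correction. Since $e_j$ is odd, each correction has $e_j(z_l)>2\gamma$. With $W_j:=n_j+\|r_j\|^2/4$, we obtain
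\begin{equation}\label{eq:W}
\gamma W_j\le\sum_l\big(a_j(z_l)-a_{j-1}(z_l)\big)=\langle Y_j,\psi_j\rangle-\langle Y_{j-1},\psi_j'\rangle.
\end{equation}
Here $\psi_{j,i}$ is the sum of those $z_{l,i}$ that pass the test in \eqref{eq:a} for $a_j$, and $\psi'_{j,i}$ is the corresponding sum for $a_{j-1}$.

Both tests involve $r_{j,i}$. Once a test fails at a correction of level $j$, it fails at all later ones, because ranges never decrease and a correction $z$ leaves $r_{j,i}\ge|z_i|$. So $\psi_{j,i}$ and $\psi'_{j,i}$ are partial sums. Looking at the last correction that passes the test gives
\begin{equation}\label{eq:psi}
|\psi_{j,i}|,\,|\psi'_{j,i}|\le\min\{r_{j,i},2M|\theta_i|\}.
\end{equation}
Moreover, $|\psi_{j,i}-\psi'_{j,i}|\le r_{j,i}$, and the difference is zero unless $r_{j-1,i}+r_{j+1,i}>M|\theta_i|$. Therefore
\begin{equation}\label{eq:bias}
|\langle\theta,\psi_j-\psi_j'\rangle|\le\|r_j\|\big(\|r_{j-1}\|+\|r_{j+1}\|\big)/M.
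\end{equation}

By \eqref{eq:W} and \eqref{eq:psi}, $\gamma W_j\le(2M/\lambda)\sum_i(c_{j,i}+c_{j-1,i})$ at all times. So the number of corrections is finite, and all calls terminate. From now on, all quantities refer to the end of the run. For $S_m:=\sum_{j\ge m}W_j$, the last bound gives
\begin{equation}\label{eq:S1}
\E S_1\le4MJR^2/\gamma=192JR^2/\gamma^2.
\end{equation}

\paragraph{Geometric decay across levels.}
Fix $m\in\{2,\dots,J\}$, and condition on the seed and on $Y_0,\dots,Y_{m-2}$. The \emph{record} of a run lists, in order, the query number, level and sign of every correction at a level $j\ge m-1$.

The record determines all queries and all states. To see this, replay the run. The quantities $e_1,\dots,e_{m-2}$ can be computed from the current state and the conditioned data. If one exceeds the threshold, the lowest such level is corrected. Otherwise, we perform the next entry of the record if it carries the current query number. If it does not, the reader answers. The answer involves only $Y_0$ and the state, and it determines the next query.

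Each possible record thus fixes the vectors
\[
\chi_j=\psi_j\mathbf 1\{j\ge m\}-\psi'_{j+1}\mathbf 1\{j<J\},\qquad m-1\le j\le J.
\]
By \eqref{eq:psi}, $|\chi_{j,i}|\le4M|\theta_i|$ and $\sum_j\|\chi_j\|^2\le4\sum_{j\ge m}\|r_j\|^2\le16S_m$. There are at most $(2QJ)^n$ records of length $n$. Apply \eqref{eq:tail} to each possible record of each length $n\ge1$. The total failure probability is at most $\sum_{n\ge1}(\delta/(6J))^n\le\delta/(3J)$. The actual record has length at most $S_{m-1}$, so outside this failure event,
\[
\sum_{j\ge m-1}\langle Y_j-\theta,\chi_j\rangle\le\frac{4S_m}M+\frac{\gamma S_{m-1}}4.
\]
This also holds for the empty record. The right sides of \eqref{eq:bias}, summed over $j\ge m$, total at most $\frac2M\sum_{j\ge m-1}\|r_j\|^2\le8S_{m-1}/M$. Summing \eqref{eq:W} over $j\ge m$ now gives
\[
\gamma S_m\le\Big(\frac{12}M+\frac\gamma4\Big)S_{m-1}=\frac\gamma2S_{m-1}.
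\]
This holds for all $m$ with probability at least $1-\delta/3$. By \eqref{eq:S1} and the choice of $J$, we have $S_1<2^{J-1}$ with probability at least $1-\delta/3$. On both events $S_J<1$, so level $J$ is never corrected.

\paragraph{Accuracy.}
Consider an auxiliary run in which corrections of level $J$ are disabled. Its queries are independent of $Y_J$. For such a query, $a_J(w)=\langle Y_J,\bar w\rangle$, where $\bar w_i=w_i\mathbf 1\{|w_i|\le M|\theta_i|\}$. We have $|\langle\theta,w-\bar w\rangle|\le\|w\|^2/M\le1/M$. Apply \eqref{eq:tail} to $\pm\bar w$ with $n=1$. Except with probability $2Qe^{-\mathcal L}\le\delta/3$, all these queries satisfy
\[
|a_J(w)-\langle\theta,w\rangle|\le\frac1M+\frac1{4M}+\frac\gamma4\le\gamma.
\]
When level $J$ is never corrected, the real and auxiliary runs coincide. Each answer equals $a_J(w)-\sum_{j=1}^Je_j(w)$ with $|e_j(w)|\le2\gamma$. Its error is therefore at most $(2J+1)\gamma=\tau$. \qed

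\subsection{Proof of Lemma~\ref{lem:offset}}\label{app:offset}

We always have $\|\bG^t-\bH(x^t)\|\le\beta\sqrt{K_1N}\le\eta H\omega$. Hence
\begin{equation}\label{eq:incr}
\|\bG^t-\bG^{t^-}\|\le H\big(\|x^t-x^{t^-}\|+2\eta\omega\big).
\end{equation}
The projections give $\|x^t-x^0\|\le\sqrt{K_1}P$, and $2\eta\omega\le P$. Thus $\|\theta^t\|\le R$ for all $t\ge1$.

Fix a reader $(k,s)$ and condition on the run up to and including the computation of $\bG^s$. This fixes $\theta_k^s$. The other machines' sketches at step $s$ are independent of this reader's sketch, and later steps use fresh randomness. The marks and requests at step $s$ affect the iterates only through the sketches. So the reader's own sketch affects its later queries only through its answers, and the remaining randomness serves as the seed in Lemma~\ref{lem:reader}. The reader receives at most $dT$ queries. By a union bound, all readers are $\tau$-accurate with probability at least $1-K_1T\delta=1-\delta_0$.

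Let $\Theta^t=\theta^0+\sum_{s\in\mathcal A(t)}\theta^s$. On the event above, \eqref{eq:g} and Assumption~\ref{a2} give
\[
\|g^t-\nabla\bH(x^t)^\top\Theta^t\|^2\le q^2\tau^2\sum_{k,i}\|\partial_i\bH_k(x_k^t)\|^2\le q^2\tau^2K_1H^2=\omega^2/4.
\]
Without rounding, the sum defining $\Theta^t$ telescopes to $\nabla\Phi(\bG^t)$. Each of the at most $q+1$ roundings has error at most $L_\Phi\beta\sqrt N$. Therefore
\[
\|\Theta^t-\nabla\Phi(\bH(x^t))\|\le(q+2)L_\Phi\beta\sqrt{K_1N}\le\omega/(2H).
\]
The Jacobian $\nabla\bH$ is block diagonal, so its operator norm is at most $H$. The triangle inequality completes the proof. \qed

\section{Main Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Convergence.}
Work first on the event of Lemma~\ref{lem:offset}. Suppose that no projection was active before step $t$. Sum \eqref{eq:descent} up to step $t$, using the unprojected point in the last step, to get
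\[
\sum_{s\le t}\|\nabla f(x^s)\|^2\le2\Delta/\eta+T\omega^2=3T\omega^2.
\]
By Cauchy--Schwarz, $\eta\sum_{s\le t}\|g^s\|\le(\sqrt3+1)\eta T\omega\le P$. So no projection is active at step $t$ either. By induction, the average squared gradient norm is at most $3\omega^2$, and the path length $\Gamma:=\sum_t\|x^{t+1}-x^t\|$ is at most $P$.

Outside that event, we still have $\Gamma\le2T\sqrt{K_1}P$ and
\[
\|\nabla f(x^t)\|\le\sqrt{2L_f\Delta}+L_f\sqrt{K_1}P\le5\sqrt{K_1}\,T\omega.
\]
Since $\delta_0\le1/(25K_1T^2)$, the expected average is at most $4\omega^2$, which is \eqref{eq:rate}. We also get $\E\Gamma\le2P$.

\paragraph{Requests.}
Given the run up to $\bG^t$, the expected number of requests at step $t\ge1$ is at most
\[
\min\big\{N,(J+1)\lambda L_\Phi^2\|\bG^t-\bG^{t^-}\|^2\big\}\le\sqrt{N(J+1)\lambda}\;L_\Phi\|\bG^t-\bG^{t^-}\|.
\]
The intervals $[t^-,t]$ have at most $q$ different lengths, and those of equal length do not overlap. Hence $\sum_t\|x^t-x^{t^-}\|\le q\Gamma$. By \eqref{eq:incr},
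\[
\E\mathcal R-N\le\sqrt{N(J+1)\lambda}\;L_\Phi H\cdot3qP
=\cO\big(q^2J^{3/2}\mathcal L^{1/2}\big)\sqrt{KN}\,\Lambda\eta T,
\]
where we used $\sqrt\lambda=2\sqrt{768\mathcal L}\,(2J+1)q\sqrt{K_1}H/\omega$. Since $R/\tau=18qK_1\eta\Lambda T$, each of $q$, $J$ and $\mathcal L$ is $\cO(\log(2KdT(1+\eta\Lambda)))$. Together with $\mathcal R\le NT$, this proves \eqref{eq:requests}.

\paragraph{Message sizes.}
Every encoded row has norm at most $\|\bH(x^0)\|+HP$. It thus takes $\tO(1/\alpha)$ compressed vectors, or $\tO(E_k)$ bits with rounding. A requested row further accounts for $\cO(K)$ row indices and mark counts, and for at most $E$ entries of $\theta^t$ with $J+1$ counts each. The entries are bounded and lie on a grid. A Poisson variable of mean $m$, conditioned on being nonzero, has mean at most $m+1$. So all these numbers have logarithmic expected length, and a request costs $\tO(E)$ bits.

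Steps without marks need no messages, since their sketches are zero. To skip them, let each machine draw its coins in advance. After each step with a request, every machine computes the next step at which it would place a mark if nobody else did, and the server announces the earliest one. This adds $\cO(K\log 2T)$ bits per request. \qed

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Consider a run whose gap bound $\Delta'$ is valid. On the event of Lemma~\ref{lem:offset}, no projection is active. So \eqref{eq:descent} and Assumption~\ref{a3} give
\[
f(x^{t+1})-f^\star\le(1-\eta\mu)(f(x^t)-f^\star)+\eta\omega^2/2.
\]
Since $\eta\mu T\ge2$ and $\omega^2=\Delta'/(\eta T)$, we get $f(x^T)-f^\star\le(e^{-2}+1/4)\Delta'\le\Delta'/2$. A union bound over the runs proves the first claim.

For a run with a valid gap bound, the request bound of Appendix~\ref{app:main} applies, with $\eta T\le3/\mu$. A run has an invalid bound with probability at most $S\delta_0\le1/T$, and it then makes at most $NT$ requests. Summing over the runs proves the second claim. \qed

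\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a function whose stationary points reveal the last of a long sequence of secret keys. We then store its local coefficients as small biases of bits spread over the samples, and split each bit between two clients.

Auxiliary notation in this subsection is local. We write $\poly$ for a quantity bounded by an absolute power of $\kappa$, and choose the constant $C$ of the theorem last. Let $D\ge1$ be an integer with $2^D\le Z$, fixed in Step~6. Let $p=\lceil C_0\kappa\rceil$ for a large absolute constant $C_0$.

\paragraph{Step 1: the hard function.}
The variable $\xi\in\R^{d'}$, with $d'=2Dp$, consists of \emph{registers} $\xi_r\in\R^p$ indexed by $r\in[D]\times\{1,2\}$. The first index is the \emph{level} $\ell(r)$. A word $s$ over $\{1,2\}$ of length at most $D$ has level $\ell(s)=D+1-|s|$. Each nonempty word has a key $y_s\in\{\pm p^{-1/2}\}^p$. It uses the register indexed by its level and its last letter, which we also denote by $\xi_s$. List the nonempty words in post-order as $s_1,\dots,s_m$. Then $m=2^{D+1}-2$, and $s_m$ is the one-letter word $2$.

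Let $\sigma(t)$ equal $1$ for $t\le1/4$, $\cos^2(2\pi(t-1/4))$ for $1/4\le t\le1/2$, and $0$ for $t\ge1/2$. Its derivative $\sigma'=-4\pi\sqrt{\sigma(1-\sigma)}$ is Lipschitz. Define the \emph{gate} $\sigma_s=\sigma(\|\xi_s-y_s\|)$, and put $\rho_s=\|\xi_s-y_s\|^2/9$, $\rho_\emptyset=0$ and $B_\ell=3\ell2^\ell$. At level $1$ set $U_s=2\rho_s$. At level $\ell\ge2$ set
\begin{gather*}
U_s=(1-\sigma_{s1})V_1+\sigma_{s1}(1-\sigma_{s2})V_2+\sigma_{s1}\sigma_{s2}V_3,\\
V_1=U_{s1}+B_{\ell-1}+3\cdot2^\ell,\qquad V_2=U_{s2}+2\cdot2^\ell,\qquad V_3=2^\ell\rho_s.
\end{gather*}
Let $F=U_\emptyset$ and $\mathcal B=\{\xi:\|\xi_r\|\le2\text{ for all }r\}$. On $\mathcal B$ we have $\rho_s\le1$, and induction on the level gives
\begin{equation}\label{eq:order}
0\le U_s\le B_\ell,\qquad V_1\ge V_2+2^\ell,\qquad V_2\ge V_3+2^\ell.
\end{equation}

Define weights by $w_\emptyset=1$, $w_{s1}=w_s(1-\sigma_{s1})$ and $w_{s2}=w_s\sigma_{s1}(1-\sigma_{s2})$. Unrolling the recursion gives $F=\sum_{\ell=1}^{D+1}2^\ell F_\ell$, where $F_1=\sum_{\ell(s)=1}w_s\rho_s$ and, for $\ell\ge2$,
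\begin{equation}\label{eq:unroll}
F_\ell=\sum_{\ell(s)=\ell}w_s\Big[\tfrac32(\ell+1)(1-\sigma_{s1})+2\sigma_{s1}(1-\sigma_{s2})+\sigma_{s1}\sigma_{s2}\rho_s\Big].
\end{equation}
The function $F_\ell$ depends only on registers of level at least $\ell-1$.

The two factors that split $w_s$ are nonnegative, sum to at most one, and have first and second derivatives of operator norm $\cO(1)$ almost everywhere. By induction, on each level,
\[
\sum_sw_s\le1,\qquad\sum_s\|\nabla w_s\|=\cO(D),\qquad\sum_s\|\nabla^2w_s\|_{\rm op}=\cO(D^2).
\]
Hence some $A=\poly$ bounds $|F_\ell|$, $\|\nabla F_\ell\|$ and the Lipschitz constant of $\nabla F_\ell$ on $[-3,3]^{d'}$. The same bounds hold if any gates are replaced by zero.

\paragraph{Step 2: stationarity requires the last key.}
Let $\xi\in\mathcal B$ and $\sigma_{s_m}(\xi)=0$. We claim that there is a nonempty word $s$ with $\xi_s\ne y_s$ and
\begin{equation}\label{eq:slope}
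\partial F(\xi)\ge c\,2^{\ell(s)}/D^2.
\end{equation}
Here $c>0$ is absolute, and $\partial$ differentiates in the register $\xi_s$ along the unit vector in the direction of $\xi_s-y_s$.

Let $\vartheta=c_1/D^4$ for a small absolute $c_1$. Call a gate \emph{shut} if it is at most $\vartheta$, \emph{open} if it is at least $1-\vartheta$, and \emph{ajar} otherwise. Walk down from the empty word. If the current word has no children, or both children have open gates, select the current word. Otherwise take the first child whose gate is not open. Select it if its gate is ajar, and move to it if its gate is shut.

The selected word $s$ is nonempty because $\sigma_{s_m}=0$. Let $\ell$ be its level and $t$ its parent. Then $w_t\ge1-2D\vartheta$, and $\sigma_{t1}$ is open if $s=t2$. By \eqref{eq:order},
\[
\partial U_t\ge(1-\vartheta)\Big[2^{\ell+1}\cdot4\pi\sqrt{\sigma_s(1-\sigma_s)}+(1-\sigma_s)\,\sigma_{s1}\sigma_{s2}\,2^\ell\cdot\tfrac29\|\xi_s-y_s\|\Big],
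\]
where $\sigma_{s1}\sigma_{s2}$ is read as $1$ at level $1$. Both terms are nonnegative. If $\sigma_s$ is ajar, the first term gives $\partial U_t\ge2^\ell\sqrt\vartheta$. Otherwise $\sigma_s$ is shut, $\|\xi_s-y_s\|\ge1/4$, and any children have open gates. The second term then gives $\partial U_t\ge(1-\vartheta)^42^\ell/18\ge2^\ell\sqrt\vartheta$.

Unrolling the recursion down to level $\ell+1$ shows that $\partial F=\sum_{\ell(t')=\ell+1}w_{t'}\,\partial U_{t'}$, since these weights and the remaining terms involve only higher registers. The words $t'\ne t$ have total weight at most $2D\vartheta$, and $|\partial U_{t'}|=\cO(D2^\ell)$. Thus $\partial F\ge2^\ell(\sqrt\vartheta/2-\cO(D^2\vartheta))$. This proves \eqref{eq:slope} when $c_1$ is small.

\paragraph{Step 3: a table of coefficients.}
In the space of the variables of $F_\ell$, take the $d'+1$ cubic grids of mesh $a\le1$ shifted by $ja(1,\dots,1)/(d'+1)$, for $0\le j\le d'$. Each coordinate of a point is closer than $a/(2d'+2)$ to the walls of at most one grid. So in some grid the point is at least that far from the boundary of its cell.

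For each cell, take a product bump that equals $1$ at such points and vanishes outside the cell and within $a/(4d'+4)$ of its boundary. Dividing by their sum gives a partition of unity $\{\beta_{\mathsf c}\}$. Also take bumps $\bar\beta_{\mathsf c}$ with values in $[0,1]$, supported in the interior of $\mathsf c$ and equal to $1$ on the support of $\beta_{\mathsf c}$. Derivatives of order $i\le2$ of these functions are bounded by $\poly\cdot a^{-i}$.

Keep the cells that meet the cube of half-side $2$ around the origin. Let $\xi^{\mathsf c}$ be the center of $\mathsf c$, with unused registers set to zero. Let $I$ be the set of triples $e=(\ell,\mathsf c,i)$, where $i$ is $0$ or a coordinate of that space. Put $\ell(e)=\ell$, $\bar\beta_e=\bar\beta_{\mathsf c}$, and
\[
(\beta_e,z_e)=\begin{cases}\big(\beta_{\mathsf c},\;F_\ell(\xi^{\mathsf c})/A\big),&i=0,\\ \big((\xi_i-\xi_i^{\mathsf c})\beta_{\mathsf c},\;\partial_iF_\ell(\xi^{\mathsf c})/A\big),&i\ne0,\end{cases}
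\]
where $\xi_i$ is a scalar coordinate. Then $|\beta_e|,|z_e|\le1$.

Suppose that $|\hat z_e-z_e|\le a^2$ for all $e$, and let $\hat F=A\sum_e2^{\ell(e)}\hat z_e\beta_e$. On a cell $\mathsf c$, the coefficients $A\hat z_e$ define an affine function $T_{\mathsf c}$. It is within $\poly\cdot a^2$ of $F_\ell$, and its gradient is within $\poly\cdot a$ of $\nabla F_\ell$. So on $\mathcal B$, the error $\sum_{\mathsf c}\beta_{\mathsf c}(T_{\mathsf c}-F_\ell)$ has gradient at most $\poly\cdot a$, with a factor independent of $a$. Only levels up to $\ell(r)+1$ involve register $r$. We can therefore fix $a=1/\poly$ such that
\begin{equation}\label{eq:approx}
\|\nabla_r(\hat F-F)\|\le c\,2^{\ell(r)}/(4D^2)\quad\text{on }\mathcal B,\text{ for all }r.
\end{equation}
Then $\log|I|=\poly$. Group the indices with the same level, grid and $i$ into a \emph{slot}. There are $\poly$ slots, and within a slot the functions $\bar\beta_e$ have disjoint supports.

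\paragraph{Step 4: the VFL instance.}
Reserve one sample, and give each slot its own $N'\ge N/\poly$ samples. Leftover samples and clients $3,\dots,K$ have zero representations and play no role. The server has no parameters.

Let $b=\lfloor c_2\bar E\rfloor$ for a small absolute $c_2$. For each $e\in I$ and each sample $n$ of its slot, client~1 holds $u_{en}\in\{0,1\}^b$ and client~2 holds $v_{en}\in\{0,1\}^b$. For a parameter $\nu\in(0,1]$, set
\[
\zeta_{en}=(-1)^{u_{en}\cdot v_{en}},\qquad\hat z_e=\frac1{\nu N'}\sum_n\zeta_{en}.
\]
Call $\zeta$ \emph{compatible} with a key sequence if $|\hat z_e-z_e|\le a^2$ for all $e$.

Fix unit vectors $o_{e,u}\in\R^{\bar E-1}$, for $e\in I$ and $u\in\{0,1\}^b$, with pairwise inner products at most $1/2$. Normalized random sign vectors work, because $|I|2^b\le4^b\le e^{(\bar E-1)/16}$. Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and zero beyond $1/3$. Let $\iota$ be smooth, compactly supported, and equal to the identity on $[-1,1]$. The function
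\[
\varphi(t,o,o')=\iota(t)\sum_{e,u,v}(-1)^{u\cdot v}\,\psi(\|o-o_{e,u}\|)\,\psi(\|o'-o_{e,v}\|)
\]
is $\cO(1)$-smooth, since its summands have disjoint supports.

The clients' parameters are $x_1=(2^{\ell(r)/2}\xi_r)_r$ and $x_2=(2^{\ell(r)/2}\xi'_r)_r$. For a sample $n$ of a slot $\Sigma$ of level $\ell$, define
\[
h_{1n}=\sqrt{\frac{2^\ell}N}\sum_{e\in\Sigma}\big(\beta_e(\xi),\,\bar\beta_e(\xi)o_{e,u_{en}}\big),\qquad
h_{2n}=\sqrt{\frac{2^\ell}N}\sum_{e\in\Sigma}\bar\beta_e(\xi')o_{e,v_{en}},
\]
padding with zeros where needed. This sample contributes $\frac{2^\ell A}{\nu N'}\varphi\big(\sqrt{N/2^\ell}\,(h_{1n},h_{2n})\big)$ to $\Phi$. The reserved sample has representations $x_1$ and $x_2$ and contributes the second sum in \eqref{eq:instance} below. Thus $\Phi$ does not depend on the clients' strings.

At most one term in each representation is nonzero. If $\beta_e(\xi)\ne0$, then $\bar\beta_e(\xi)=1$. Also, the segment from $0$ to one of the vectors $o_{e,u}$ stays at distance at least $\sqrt3/2$ from all the others. With $\chi_e=\psi(1-\bar\beta_e)$, it follows that
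\begin{equation}\label{eq:instance}
f=\underbrace{A\sum_e2^{\ell(e)}\hat z_e\beta_e(\xi)\chi_e(\xi')}_{=:\Psi(\xi,\xi')}
+\Gamma\sum_r2^{\ell(r)}\Big[(\|\xi_r\|-1)_+^2+\|\xi_r-\xi'_r\|^2\Big],
\end{equation}
where $\Gamma=\poly$ is chosen below. Note that $\Psi(\xi,\xi)=\hat F(\xi)$.

Suppose that $\zeta$ is compatible with some keys, so that $|\hat z_e|\le2$. At each point only $\poly$ terms of $\Psi$ are active. A term of level $\ell$ involves only registers scaled by at least $2^{(\ell-1)/2}$. Hence, in the variables $x$, the Hessian of $\Psi$ is bounded by $\poly$, and each nonreserved representation has a Jacobian of Frobenius norm $\poly/\sqrt N$. The instance therefore satisfies Assumptions~\ref{a1} and \ref{a2} with constants and initial gap
\begin{equation}\label{eq:constants}
L_f^0,\,H^0\le\poly,\qquad L_\Phi^0\le\poly/\nu,\qquad f(0)-f^\star\le2^D\poly.
\end{equation}
The minimum exists because $f$ is coercive.

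Now let $\|\nabla f(x)\|\le\varepsilon_0:=c/(8D^2)$. The gradients of $f$ in $\xi_r$ and in $\xi'_r$ then have norm at most $2^{\ell(r)}\varepsilon_0$. Those of $\Psi$ are bounded by $2^{\ell(r)}\poly$ and are $2^{\ell(r)}\poly$-Lipschitz in $(\xi,\xi')$, independently of $\Gamma$. The gradient in $\xi_r'$ gives $\|\xi_r-\xi'_r\|\le\poly/\Gamma$. The sum of the two gradients gives $(\|\xi_r\|-1)_+\le\poly/\Gamma$. So for a large enough $\Gamma=\poly$, we have $\xi\in\mathcal B$ and
\[
\|(\nabla_{\xi_r}+\nabla_{\xi'_r})\Psi(\xi,\xi')-\nabla_r\hat F(\xi)\|\le c\,2^{\ell(r)}/(4D^2).
\]
Suppose that $\sigma_{s_m}(\xi)=0$, and move $\xi$ and $\xi'$ together in the direction given by \eqref{eq:slope}. The term $\|\xi_s-\xi_s'\|^2$ does not change. The term $(\|\xi_s\|-1)_+^2$ has nonnegative derivative, since it is convex and minimized at $y_s$. By \eqref{eq:slope} and \eqref{eq:approx}, the derivative of $f$ is at least $c\,2^{\ell(s)}/(2D^2)>2\cdot2^{\ell(s)}\varepsilon_0$, a contradiction.

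Hence $\|\xi_{s_m}-y_{s_m}\|<1/2$. The vector $\hat y\in\{\pm p^{-1/2}\}^p$ nearest to $\xi_{s_m}$ then satisfies $\|\hat y-y_{s_m}\|<1$, that is,
\begin{equation}\label{eq:goal}
\langle\hat y,y_{s_m}\rangle>1/2.
\end{equation}
Let $\mathcal S$ be the following search problem: given $\zeta$, find $\hat y$ satisfying \eqref{eq:goal} for every compatible key sequence. A solution always exists, since $f$ has a minimizer. A protocol that finds an $\varepsilon_0$-stationary point solves the lifted version of $\mathcal S$ with $p$ more bits. Client~2 simulates all parties other than client~1, who announces $\hat y$. On inputs compatible with no keys, every output is valid, and we stop the protocol at its budget.

\paragraph{Step 5: the query complexity of $\mathcal S$.}
Say that a point $\xi$ \emph{hits} $s$ if $\langle\xi_s,y_s\rangle>\|\xi_s\|/2$. If it does not, then $\|\xi_s-y_s\|^2\ge3/4$, and $\sigma_s$ vanishes near $\xi$. By Hoeffding's inequality, a fixed point hits a word with a uniformly random key with probability at most $e^{-p/8}$. Associate a query to $\zeta_{en}$ with the center of the cell of $e$. Treat the output as a final query, whose point has $\hat y$ in the register of $s_m$ and zeros elsewhere.

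Let $z^{(t)}_e$ be the coefficient obtained by replacing the gates of $s_t,\dots,s_m$ by zero. It equals $z_e$ if the center hits none of these words. It depends only on the keys of $s_1,\dots,s_t$. Indeed, in $F_1$ and in \eqref{eq:unroll}, every $\rho_{s_j}$ with $j>1$ is multiplied by the gate of $s_{j-1}$. This is because the predecessor of a word $s$ above level $1$ is $s2$, and the predecessor of a level-$1$ word $s'21\cdots1$ is $s'1$.

\emph{Randomized case.}
Take $\nu=\kappa^{C_1}/\sqrt N\le1$ and $n_0=\lfloor\nu^{-2}\rfloor\ge N/\poly$. Draw the keys independently and uniformly, and then draw independent bits with $\E\zeta_{en}=\nu z_e$. For a large constant $C_1$, the input is incompatible with these keys with probability at most $2|I|e^{-N'\nu^2a^4/2}\le0.01$.

Consider a deterministic tree that makes at most $mn_0$ queries, counting its output, and repeats none. We compare its run with an ideal process that has a counter $t$, initially $1$. If a query hits $s_t$, the counter increases by one. The query is then answered by a bit of mean $\nu z_e^{(t)}$, for the updated $t$. The two processes can be coupled to agree until a query \emph{skips}, meaning that it hits some $s_j$ with $j$ larger than the counter. In the ideal process, the keys beyond the counter are independent of the history. So a skip has probability at most $m^2n_0e^{-p/8}$.

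When the counter reaches $t$, the key of $s_t$ is uniform given the history and the earlier keys. The next $n_0$ queries depend on at most $n_0$ further answers. If those answers were fair coins, one of these queries would hit $s_t$ with probability at most $n_0e^{-p/8}$. Freezing the counter at $t$ does not change the time of the first hit. With the counter frozen, the likelihood ratio of the answers against fair coins is $\prod(1+\nu z_e^{(t)}\zeta_{en})$. Its second moment under fair coins is at most $(1+\nu^2)^{n_0}\le3$. By Cauchy--Schwarz, $s_t$ is hit within these $n_0$ queries with probability at most $(3n_0e^{-p/8})^{1/2}$.

Since $m\le2Z$ and $n_0\le N$, for large $C_0$ the probability of a skip or of an early hit at some $t$ is at most $0.01$. If neither occurs, hitting $s_m$ takes more than $mn_0$ queries. So the tree solves $\mathcal S$ with probability at most $0.02$. By averaging over the coins of a randomized tree, $\mathsf R\ge mn_0$.

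\emph{Deterministic case.}
Take $\nu=1$ and $n_1=\lfloor a^2N'/4\rfloor\ge N/\poly$. Given the keys, answer the first $n_1$ queries to each index $e$ with $+1$. At the next query to $e$, or after the tree has stopped, look up $z_e$. Fix the other bits of $e$ so that their mean is as close to $z_e$ as possible. Then $|\hat z_e-z_e|\le(2n_1+2)/N'\le a^2$. So a correct tree hits $s_m$ for every key sequence.

A tree of depth less than $(m-1)n_1$ causes fewer than $m-1$ lookups before it stops. Apply the counter argument to these lookups and the output, with random keys and exact answers $z_e^{(t)}$. With fewer than $m$ queries, hitting $s_m$ requires a skip, which has probability at most $m^2e^{-p/8}<1$. Hence $\mathsf D\ge(m-1)n_1$.

In both cases, $\bar E\ge\kappa^C$ makes $b$ large enough for the lifting theorem in Appendix~\ref{app:prelim}, since $\log(|I|N')=\poly$. Finding an $\varepsilon_0$-stationary point therefore takes at least $2^DN\bar E/\poly$ bits.

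\paragraph{Step 6: rescaling.}
Let $\Pi=\poly$, independent of $D$, bound $1/\varepsilon_0$ and the factors in \eqref{eq:constants}. Set $\lambda_1=\Delta/(2^D\Pi)$ and $\lambda_2=\lambda_1/(\Pi\varepsilon)$. Replace $\bH$ and $\Phi$ by
\[
x\mapsto\frac{H\lambda_2}{\Pi}\,\bH(x/\lambda_2)\qquad\text{and}\qquad\bG\mapsto\lambda_1\Phi\Big(\frac{\Pi\,\bG}{H\lambda_2}\Big).
\]
The new objective is $\lambda_1f(x/\lambda_2)$. Its gap is at most $\Delta$, it satisfies Assumption~\ref{a2} with constant $H$, and each of its $\varepsilon$-stationary points gives an $\varepsilon_0$-stationary point of $f$. Its two smoothness constants are at most
\[
\frac{2^D\Pi^4\varepsilon^2}{\Delta}\qquad\text{and}\qquad\frac{2^D\Pi^6\varepsilon^2}{\nu H^2\Delta}.
\]
Choose $D=\lfloor\log_2(Z/\Pi^6)\rfloor\ge1$. We have $\nu\ge N^{-1/2}$ in the randomized case and $\nu=1$ in the deterministic case. By the definition of $Z$, the two constants are at most $L_f$ and $L_\Phi$. Since $2^D\ge Z/\poly$, the bound of Step~5 is at least $N\bar EZ/\kappa^C$. \qed

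\end{document}
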